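# ETH-Hardness of Compressed Sensing under the Restricted Isometry Property, with a Sharp Threshold for Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider recovering an $s$-sparse vector $x$ from $y=Ax$ when $A$ has restricted isometry constant $\delta_{2s}<1$. Non-convex $\ell_q$ minimization with small $q$ succeeds throughout this range, whereas basis pursuit is guaranteed to succeed only for $\delta_{2s}<1/\sqrt2\approx0.7071$.

Assuming the randomized Exponential Time Hypothesis (ETH), we prove that no polynomial-time algorithm succeeds on all matrices with $\delta_{2s}\le\delta$, for any constant $\delta>\delta^*=(7+4\sqrt2)/17\approx0.7445$. This holds even for noiseless $0/1$ signals and matrices of coherence at most $2/s$. For matrices of coherence $O(1/s)$ the bound is sharp: we give a polynomial-time stable recovery algorithm for every $\delta<\delta^*$. We obtain the corresponding threshold for restricted isometry of every order $ts$ with constant $t\ge2$.

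## 1 Introduction

Compressed sensing asks for an $s$-sparse vector $x\in\mathbb R^n$, given a matrix $A\in\mathbb R^{m\times n}$ and the measurements $y=Ax$. Its central hypothesis is the restricted isometry property [10]. Let $a$ and $b$ be the best constants such that
$$a\|v\|^2\le\|Av\|^2\le b\|v\|^2\qquad\text{for all $\lceil k\rceil$-sparse }v,$$
where $\|\cdot\|$ is the Euclidean norm. The *restricted condition number* is $\kappa_k(A)=b/a$. After $A$ is optimally rescaled, its restricted isometry constant is $\delta_k=(\kappa_k-1)/(\kappa_k+1)$.

The usual decoders solve
$$(P_q)\qquad\text{minimize }\|z\|_q\quad\text{subject to }Az=y .$$
For $q=1$ this is basis pursuit, whose reach is known exactly.

**Theorem 1.1 (Cai and Zhang [8]).** *Let $t\ge4/3$. Basis pursuit recovers every $s$-sparse vector if*
$$\kappa_{ts}(A)<\kappa_{\rm BP}(t):=(\sqrt t+\sqrt{t-1})^2 .$$
*The statement fails for any larger constant in place of $\kappa_{\rm BP}(t)$.*

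For $t=2$ the condition reads $\delta_{2s}<1/\sqrt2$. Non-convex minimization goes further: if $\delta_{2s}<1$, then $(P_q)$ succeeds for small enough $q$ [14, 24]. However, $(P_q)$ is NP-hard on general matrices when $q<1$ [15].

Soma and Yoshida [23] used the sum-of-squares method to obtain $\ell_q$ recovery guarantees in polynomial time. They derive the required property of $A$ from small *coherence*
$$\mu(A)=\max_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\,\|a_j\|},$$
where $a_1,\dots,a_n$ are the columns. Their work raises a basic question: how much of the advantage of non-convex minimization is available to efficient algorithms?

We answer it for matrices of coherence $O(1/s)$. Define
$$\kappa^*(t)=\kappa_{\rm BP}(t)+1 .$$

**Theorem 1.2 (Main theorem, informal version).** *Fix $t\ge2$, $C\ge2$ and $\kappa\ge1$, and consider all matrices with $\kappa_{ts}(A)\le\kappa$ and $\mu(A)\le C/s$.*

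1. *If $\kappa>\kappa^*(t)$ and the randomized ETH holds, then no polynomial-time algorithm recovers $x$ from $(A,s,Ax)$, even for $s$-sparse $x\in\{0,1\}^n$.*
2. *If $\kappa<\kappa^*(t)$, then all $s$-sparse vectors can be recovered stably in polynomial time.*
3. *For every $\kappa$, they can be recovered stably in quasi-polynomial time.*

For $t=2$ the threshold is $\kappa^*=4+2\sqrt2$, that is, $\delta^*=(7+4\sqrt2)/17$. To our knowledge, noiseless recovery under a restricted isometry promise was not known to be hard under a standard worst-case hypothesis.

For any prescribed $q<1$, the hard instances can be chosen so that $(P_q)$ solves them. Under the randomized ETH, therefore, no relaxation that is solved and rounded in polynomial time can match $(P_q)$ on restricted isometries. Part 3 shows that part 1 cannot be upgraded to NP-hardness unless NP has quasi-polynomial-time algorithms.

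Part 1 also applies when coherence is unrestricted. In that case it shows that no efficient algorithm improves the constant of Theorem 1.1, which is about $4t$, by more than $1$. We do not locate the threshold within this interval for general matrices.

### 1.1 Exponential Time Hypothesis

The randomized ETH states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{\eta N}$. We use it through the following consequence of the isolation lemma for CNFs [9] and the sparsification lemma [17]. The *size* of a formula is its total number of variables and clauses.

**Theorem 1.3 ([9, 17]).** *Suppose that for every $\eta>0$, a bounded-error algorithm decides in time $O(2^{\eta\nu})$ the satisfiability of 3-CNFs of size $\nu$ that have at most one satisfying assignment. Then the randomized ETH is false.*

### 1.2 Proof Outline

The indicator of a half-dimensional subspace $X\subset\mathbb F_Q^{2D}$ is sparse, and so is its Fourier transform, the indicator of $X^\perp$. Our signal consists of these two indicators. Our matrix consists of the identity columns indexed by a set $\Omega\supseteq X$, a Fourier matrix, and one constant row. Recovering the signal means finding $X$ inside $\Omega$.

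The matrix is a restricted isometry as long as $\Omega$ contains nothing else resembling a $D$-dimensional subspace. The main step is to arrange this in a worst-case reduction.

**Theorem 1.4 (Informal version).** *Fix a prime $Q>16$ and $\eta>0$. A randomized reduction maps a 3-CNF of large size $\nu$, with at most one satisfying assignment, to a set $\Omega\subset\mathbb F_Q^{2D}$ with $D\le\eta\nu$. A satisfying assignment gives a $D$-dimensional subspace inside $\Omega$. With high probability, every other $D$-dimensional subspace has at most a $2/Q$ fraction of its vectors in $\Omega$.*

The resulting matrix has size $Q^{O(\eta\nu)}$, so a polynomial-time decoder would refute the randomized ETH.

For the algorithm, we show that when $\kappa<\kappa^*(t)$, no thinly spread vector can imitate the measurements of a sparse vector without having larger $\ell_1$ norm.

### 1.3 Technical Contributions

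**Packing.** A subspace of $\mathbb F_Q^{2D}$ has about $D^2$ degrees of freedom, but membership in $\Omega$ is tested on one vector at a time. We store an assignment in matrices $Z_i$ of large constant order. All clauses are checked by identities among the vectors $Z_i\ell$ and $Z_i^{\mathsf T}\ell$.

**Excluding degenerate subspaces.** These identities also have spurious solutions, which are not graphs of matrices. Such a solution may be exposed by only a tiny fraction of its vectors. An error-correcting code makes any degeneracy appear in many independent blocks, so that almost every vector exposes it.

**From subspaces to sparse vectors.** A sparse vector that is nearly annihilated by our matrix gives two sets with many orthogonal pairs. We extract from them a set of small doubling that is closed under scalar multiplication. Over a large field, the sumset of such a set is a subspace.

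**Handling decoys.** Between $\kappa_{\rm BP}$ and $\kappa^*$, basis pursuit can be misled by a vector with $O(s)$ nonzero entries. Incoherence lets us list all plausible values of the signal on such a support and then remove that support. If this happens many times without progress, the average of the decoys is thinly spread, which is impossible.

### 1.4 Related work

Finding sparse solutions for general matrices is hard, even approximately [22, 13], as is finding sparse or concentrated vectors in a subspace [6, 5]. These results do not supply a restricted isometry. Kudria and Luo [20] prove hardness under a uniqueness promise for lattice problems.

The closest results concern regression. Zhang, Wainwright and Jordan [26] show, under a worst-case assumption, that efficient sparse estimators must depend on the restricted eigenvalue. Lin, Mirrokni and Woodruff [21] establish a condition-number barrier for sparse least squares, conjectured in [1], under a small-set expansion hypothesis. The idea that a planted negative spike makes regression hard appears in the average-case results [18, 7]. Our reduction produces a similar Gram matrix from a worst-case formula. Barak et al. [2] used the ETH to prove hardness of the $2\to4$ norm, another measure of sparsity in a subspace.

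The sharpness of Theorem 1.1 for $t=2$ is due to Davies and Gribonval [11]. Their matrices have coherence $O(1/s)$, so our algorithm strictly improves on the guarantee for basis pursuit within that class.

Several ingredients are borrowed. Subgroups are the extremal examples in the uncertainty principle [12]. Hiding a subspace in a system of quadrics is the idea behind oil-and-vinegar signatures [19]. Lemma 4.1 adapts the standard proof of the Balog–Szemerédi–Gowers theorem [16, 25]. Lemma 5.1 modifies the averaging argument of [8], and the enumeration of sampled approximations follows [4].

### 1.5 Organization

Section 2 collects basic facts. Section 3 proves Theorem 1.4, and Section 4 derives the lower bound from it. Section 5 gives the algorithms.

## 2 Preliminaries

We write $v_S$ for the restriction of $v$ to $S$, and $\overline S$ for the complement of $S$. The vector $\operatorname{top}_s(v)$ keeps the $s$ entries of $v$ of largest magnitude, and $\sigma_s(v)_q=\|v-\operatorname{top}_s(v)\|_q$. With $\beta=\sqrt{1-1/t}$ we have
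$$\kappa_{\rm BP}(t)=\frac{1+\beta}{1-\beta},\qquad \kappa^*(t)=\frac2{1-\beta}.$$

Let $\mathbb F=\mathbb F_Q$, where $Q>16$ is prime. A *cone* is a nonempty subset of an $\mathbb F$-vector space that is closed under scalar multiplication. A *point* is a one-dimensional subspace, and $[\Omega]$ is the set of points in a cone $\Omega$. We write $jY$ for the $j$-fold sumset of $Y$.

**Lemma 2.1 (Standard facts).**

- (a) *A nonzero polynomial of degree at most $2$ on an $\mathbb F$-vector space vanishes on at most a $2/Q$ fraction of it.*
- (b) *If a nondegenerate quadratic form in $2k$ variables vanishes on a subspace $N$, then $\dim N\le k$. If equality holds, $N$ is its own orthogonal complement.*
- (c) *(Plünnecke–Ruzsa [25].) If $|2Y|\le K|Y|$, then $|4Y|\le K^4|Y|$.*

**Lemma 2.2 (Maurey's sampling identity).** *Let $u$ be the average of $k$ independent copies of a random vector $\xi$ with mean $z$. For every matrix $B$ and vector $f$,*
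$$\mathbf E\|f-Bu\|^2=\|f-Bz\|^2+\tfrac1k\mathbf E\|B(\xi-z)\|^2 .$$

We also need a rational version of the Fourier matrix. Let $V=\mathbb F^{2D}$ with the standard bilinear form. Put $n_i=(Q^i-1)/(Q-1)$, $k=n_D$ and $c=n_{D-1}/n_D<1/Q$. Define
$$F(u,v)=\frac{\mathbf 1[u\perp v]-c}{Q^{D-1}}\qquad(u,v\in[V]).$$
The entry is $1/k$ if $u\perp v$. Otherwise it is negative, with magnitude below $1/((Q-1)k)$.

**Lemma 2.3.** *The matrix $F$ is symmetric and orthogonal, and $F\mathbf 1_{[X^\perp]}=\mathbf 1_{[X]}$ for every $D$-dimensional subspace $X$.*

*Proof.* One point is orthogonal to $n_{2D-1}$ points, and two distinct points are both orthogonal to $n_{2D-2}$ points. The difference is $Q^{2D-2}$, so $F^2=I$ on vectors with sum zero. Also $n_{2D-1}-cn_{2D}=Q^{D-1}$, so $F\mathbf 1=\mathbf 1$.

A point of $X$ is orthogonal to all $k$ points of $X^\perp$, and any other point is orthogonal to exactly $ck$ of them. This gives the last claim. ∎

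## 3 Hiding an Assignment in a Subspace

In this section we prove Theorem 1.4, stated formally as Theorem 3.1. Fix $Q$ and an integer $g\ge5$, and let $w=g^4$. Let $\Phi$ be a 3-CNF whose size $\nu$ is sufficiently large in terms of $Q$ and $g$.

### 3.1 Formulating satisfiability as a matrix system

For a tuple $Z=(Z_1,\dots,Z_H)$ of $w\times w$ matrices over $\mathbb F$, define
$$L_Z=\{(\ell;\ Z_1\ell,\dots,Z_H\ell;\ Z_1^{\mathsf T}\ell,\dots,Z_H^{\mathsf T}\ell):\ell\in\mathbb F^w\}\ \subset\ V_0=\mathbb F^{w(2H+1)}.$$
We write a vector of $V_0$ as $(\ell;(a_i);(a_i'))$ and call it *vertical* if $\ell=0$. A *matrix system* is a list of linear and quadratic forms on $V_0$. The tuple $Z$ is a *solution* if all these forms vanish on $L_Z$.

**Lemma 3.1.** *In randomized polynomial time one can construct a matrix system with the following properties.*

1. *$wH=O(\nu/g)$ with an absolute implied constant, and $H\to\infty$ as $\nu\to\infty$.*
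2. *Its solutions are in bijection with the satisfying assignments of $\Phi$.*
3. *With probability $1-o(1)$, every subspace of vertical vectors on which the forms vanish has dimension at most $H$.*

*Proof.* Call a row vector *available* if it is a fixed linear combination of rows of $I$ and of the matrices $Z_i,Z_i^{\mathsf T}$ introduced so far. For an available row $R$, the value $\langle R,\ell\rangle$ is given on $L_Z$ by a linear form on $V_0$. We can therefore use three operations.

- *Assert* that an available row is zero.
- *Stack* $w$ available rows into a new matrix.
- Given a quadratic form $\psi$ in the existing coordinates, introduce the *symmetric matrix of $\psi$*. This is the new matrix $Z_i$ constrained by $a_i=a_i'$ and $\langle\ell,a_i\rangle=\psi$.

Each new matrix is uniquely determined by the earlier ones.

A *row map* makes $RB$ available, where $R$ is available and $B$ is a fixed $w\times w$ matrix. To apply the same $B$ to $w$ rows, stack them into a matrix $Y$. The rows of $B^{\mathsf T}Y^{\mathsf T}$ are now available. Stacking these makes the rows of $YB$ available. By grouping rows according to $B$, we can perform any $r$ simultaneous row maps with at most $2r/w+2Q^{w^2}$ new matrices. The second term is a constant.

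Replace each clause, with literals $l_1,l_2,l_3$, by the equation $l_1+l_2+l_3=1+u+2v$ in two new Boolean variables $u,v$. Modulo $Q$, it has exactly one solution if the clause is true, and none otherwise. Add $z^2-z=0$ for every variable $z$. We now have $O(\nu)$ equations over $\mathbb F$, each affine in at most five variables or squares of variables. View a row as $g^2$ *segments* of length $g^2$.

*Inputs.* Store the variables in the first segments of the rows of $O(\nu/(g^2w))$ unknown matrices, and assert that all other columns are zero. Unused positions hold dummy variables, with equations setting them to zero.

*Squares.* Split the input rows into batches $(R_{\gamma\gamma'})_{1\le\gamma<\gamma'\le g^2}$, padding the last batch with zero rows. By row maps, make copies $R'_{\gamma\gamma'}$ and $R''_{\gamma\gamma'}$ of each row in segments $\gamma$ and $\gamma'$. For each batch, introduce the symmetric matrix of
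$$2\sum_{\gamma<\gamma'}\langle R'_{\gamma\gamma'},\ell\rangle\langle R''_{\gamma\gamma'},\ell\rangle .$$
Its entry in row $(\gamma,i)$ and column $(\gamma',i)$ is $R_{\gamma\gamma'}(i)^2$. Each row contains at most $g^2$ such entries. A row map moves them to the first segment and erases everything else. All variables and their squares are now held in $O(\nu/g^2)$ available rows supported on the first segment. This step uses $O(\nu/(g^2w))$ matrices.

*Equations.* Copy each of these rows into each of the first $5g$ segments, using $O(\nu/g)$ row maps. Split the equations into groups of $g$. A group involves at most $5g$ values, so a sum of suitable copies, one per segment, contains them all. One row map evaluates the $g$ left-hand sides. Subtract the constant row of right-hand sides and assert that the result is zero. This also takes $O(\nu/g)$ row maps in total.

Properties 1 and 2 now hold. To obtain property 3, let $h$ be the current number of coordinates other than $\ell$. Choose $r=\lceil\sqrt h\rceil$ independent uniformly random quadratic forms in these $h$ coordinates, and introduce their symmetric matrices. This preserves properties 1 and 2.

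Put $p=\lceil2\sqrt h\rceil$. The probability that all $r$ forms vanish on some $p$-dimensional subspace is at most
$$Q^{hp}Q^{-rp(p+1)/2}=o(1).$$
If the system vanishes on a vertical subspace, then the $r$ forms vanish on its projection to the $h$ old coordinates. Its dimension is therefore at most $p+2wr$, which is at most $H$ for large $\nu$. ∎

### 3.2 Excluding degenerate subspaces

Let $J=4H$, and choose $c_1,\dots,c_J\in\mathbb F^H$ uniformly at random. Except with probability at most $Q^H2^{4H}Q^{-2H}=o(1)$,
$$\text{every nonzero }f\in\mathbb F^H\text{ has }\langle c_j,f\rangle\ne0\text{ for at least }2H\text{ indices }j.\tag{3.1}$$
Assume that (3.1) and property 3 of Lemma 3.1 hold.

For $1\le j\le J$, let $V_j=(\mathbb F^w)^4$ carry the quadratic form
$$\phi(p,p',r,r')=\langle p,r\rangle+\langle p',r'\rangle,$$
with associated bilinear form $\mathcal B$. A nonzero vector of $V_j$ is *forbidden* if $p=p'=0$. Define $\pi_j,\pi_j':V_0\to V_j$ by
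$$\pi_j(u_0)=\Big(\ell,\,0,\,0,\,\sum_ic_j(i)a_i\Big),\qquad \pi'_j(u_0)=\Big(0,\,\ell,\,-\sum_ic_j(i)a'_i,\,0\Big).$$

Let $\Omega_0$ be the cone of vectors $(u_0,\dots,u_J)\in V_0\oplus\dots\oplus V_J$ such that the forms of the matrix system vanish at $u_0$ and, for each $j\ge1$,
$$\phi(u_j)=\mathcal B(\pi_ju_0,u_j)=\mathcal B(\pi'_ju_0,u_j)=0\quad\text{and $u_j$ is not forbidden.}$$

For a solution $Z$, put $Y_j=\sum_ic_j(i)Z_i$ and
$$X_Z=L_Z\oplus\bigoplus_{j=1}^J\{(p,\,p',\,-Y_j^{\mathsf T}p',\,Y_jp):p,p'\in\mathbb F^w\}.$$
The $j$th summand contains $\pi_jL_Z$ and $\pi'_jL_Z$, has no forbidden vector, and is annihilated by $\phi$. Hence $X_Z\subseteq\Omega_0$. Its dimension is $d=w+2wJ$.

**Lemma 3.2.** *If a subspace $U$ has $\dim U\ge d$ and $|U\cap\Omega_0|>(2/Q)|U|$, then $U=X_Z$ for a solution $Z$.*

*Proof.* By Lemma 2.1(a), every form in the definition of $\Omega_0$ vanishes on $U$. Let $U_j$ be the projection of $U$ to $V_j$. For $j\ge1$, let $N_j\subseteq U_j$ be the projection of $\{u\in U:u_0=\dots=u_{j-1}=0\}$. Let $K$ be the space of vertical vectors in $U_0$. Then
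$$\dim U=\dim U_0+\sum_{j\ge1}\dim N_j,\qquad \dim U_0\le w+\dim K\le w+H,$$
and $\dim N_j\le\dim U_j\le2w$ by Lemma 2.1(b).

Call $j\ge1$ *full* if $\dim N_j=2w$. At most $H$ indices fail to be full. For full $j$, the space $U_j=N_j$ is its own $\mathcal B$-orthogonal complement. Polarizing $\mathcal B(\pi_ju_0,u_j)=0$ gives $\mathcal B(\pi_ju_0,u'_j)=0$ whenever $u,u'\in U$ and $u'_0=0$. The same holds for $\pi'_j$. Consequently
$$\pi_jU_0+\pi'_jU_0\subseteq U_j\qquad\text{for every full }j.\tag{3.2}$$

Suppose that $K$ contains a vector $v\ne0$. By (3.1), one of $\pi_jv,\pi_j'v$ is forbidden for at least $2H$ indices $j$. So $U_j$ contains a forbidden vector for at least $H$ full indices.

Choose $u\in U$ uniformly. Given $u_0,\dots,u_{j-1}$, the vector $u_j$ is uniform on a coset of $N_j$ in $U_j$. For full $j$, this coset is $U_j$ itself. Therefore
$$\Pr[u\in\Omega_0]\le(1-Q^{-2w})^H<2/Q$$
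for large $H$, a contradiction.

Hence $K=0$. The dimension count now shows that $\dim U_0=w$, that all indices are full, and that $U=\bigoplus_jU_j$. In particular,
$$U_0=\{(\ell;(Z_i\ell);(Z_i'\ell)):\ell\in\mathbb F^w\}$$
for some matrices $Z_i,Z_i'$.

Put $Y_j=\sum_ic_j(i)Z_i$ and $Y'_j=\sum_ic_j(i)Z'_i$. By (3.2), $U_j=\{(p,p',-Y'_jp',Y_jp)\}$. Since $\phi$ vanishes on $U_j$, we have $Y'_j=Y_j^{\mathsf T}$ for all $j$. Then (3.1) gives $Z_i'=Z_i^{\mathsf T}$ for all $i$. Thus $U_0=L_Z$, the tuple $Z$ is a solution, and $U=X_Z$. ∎

**Theorem 3.1 (Formal version of Theorem 1.4).** *Fix a prime $Q>16$ and an integer $g\ge5$. Let $\Phi$ be a 3-CNF of sufficiently large size $\nu$ with at most one satisfying assignment. A randomized polynomial-time algorithm outputs an integer $D$, with $2\le D=O(\nu/g)$, and a polynomial-time membership test for a cone $\Omega\subseteq\mathbb F^{2D}$. The implied constant is absolute. With probability $1-o(1)$:*

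1. *If $\Phi$ is satisfiable, then $\Omega$ contains a $D$-dimensional subspace $X$.*
2. *Every other $D$-dimensional subspace $U$ (every one, if $\Phi$ is unsatisfiable) has $|U\cap\Omega|\le(2/Q)|U|$.*

*Proof.* Let $e=w(2H-1)$, $\Omega=\Omega_0\times\mathbb F^e$ and $D=d+e=10wH$. The ambient dimension is $2D$. If $Z$ is the solution, take $X=X_Z\times\mathbb F^e$.

Suppose that $\dim U=D$ and $|U\cap\Omega|>(2/Q)|U|$. Deleting the last $e$ coordinates gives a subspace to which Lemma 3.2 applies. So a solution $Z$ exists and $U\subseteq X_Z\times\mathbb F^e$. The dimensions agree, so $U=X$. ∎

## 4 Imposing the Restricted Isometry Property

Let $\Omega\subseteq V=\mathbb F^{2D}$ satisfy the conclusions of Theorem 3.1, and let $F,k,c$ be as in Section 2. In this section, $o(1)$ refers to $Q\to\infty$ and is uniform in $D$ and $\Omega$.

### 4.1 Sets with many orthogonal pairs

**Lemma 4.1.** *For all $\gamma,\epsilon>0$ there is $c_0>0$ such that the following holds for all sufficiently large $Q$. Suppose that $S,T\subseteq[V]$ have size at most $\gamma k$, and that $S\times T$ contains at least $\epsilon k^2$ orthogonal pairs. Then some $D$-dimensional subspace has at least a $c_0$ fraction of its vectors on points of $S$.*

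*Proof.* Implied constants depend only on $\gamma$ and $\epsilon$. Both sets have size $\Theta(k)$, and the density of orthogonal pairs is at least $\rho=\epsilon/\gamma^2$. Put $\eta=\rho^2/16$.

Let $B$ be the set of points orthogonal to at least $\eta|T|$ points of $T$. For large $Q$, each $u\in B$ has $(F\mathbf 1_T)(u)\ge\eta|T|/(2k)$. Since $\|F\mathbf 1_T\|^2=|T|$, we get $|B|=O(k)$.

Call $(u,u')\in S^2$ *good* if at least $\eta|T|$ points of $T$ are orthogonal to both, and *bad* otherwise. Every point in the span of a good pair belongs to $B$.

Choose a point of $T$ uniformly, and let $N$ be the set of points of $S$ orthogonal to it. Then
$$\mathbf E\big[\,|N|^2-8\,\#\{\text{bad pairs in }N^2\}\big]\ge(\rho^2-8\eta)|S|^2=\rho^2|S|^2/2 .$$
Fix a choice attaining this bound. Then $|N|=\Theta(k)$, and at least half the points of $N$ have at most $|N|/4$ bad partners in $N$. Let $Y$ be the cone formed by those points, so that $|Y|=\Theta(Q^D)$.

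For $y,y'\in Y$, there are at least $(Q-1)|N|/2$ vectors $v$ such that $y-v$ and $y'+v$ both lie in the cone of $B$. Thus each element of $2Y$ has $\Omega(Q^D)$ representations as a sum of two elements of a set of size $O(Q^D)$. It follows that $|2Y|=O(|Y|)$. Lemma 2.1(c) gives $|4Y|<Q|Y|$ for large $Q$.

Suppose that $z\in3Y\setminus2Y$. Since $Y$ is a cone, the $Q$ sets $Y+\lambda z$, for $\lambda\in\mathbb F$, are disjoint subsets of $4Y$. This is impossible. Hence $3Y=2Y$, and $2Y$ is a subspace. Its size is a power of $Q$ and is $\Theta(Q^D)$, so its dimension is $D$ for large $Q$. It contains $Y$. ∎

Let $F_\Omega$ consist of the rows of $F$ indexed by $[\Omega]$. On the coordinate set $[\Omega]\sqcup[V]$, define
$$M=\begin{pmatrix}0&F_\Omega\\F_\Omega^{\mathsf T}&0\end{pmatrix},\qquad s=2k.$$
Then $\|M\|\le1$, and the entries of $M$ have magnitude at most $2/s$.

If $\Phi$ is satisfiable, let $P_1=[X]$ in the first part and $P_2=[X^\perp]$ in the second. Let $x=\mathbf 1_{P_1\cup P_2}$. Let $M_0$ have entries $1/k$ on $P_1\times P_2$ and $P_2\times P_1$, and zero elsewhere. If $\Phi$ is unsatisfiable, let $M_0=0$.

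**Corollary 4.1.** *For fixed $\gamma$, every principal submatrix of $M-M_0$ of order at most $\gamma s$ has Frobenius norm $o(1)$.*

*Proof.* Non-orthogonal pairs contribute $O(Q^{-2})$ to the squared norm. Each orthogonal pair outside $P_1\times P_2$ contributes $2/k^2$, so it suffices to show that there are $o(k^2)$ of them.

For pairs whose first point is outside $X$, this follows from Lemma 4.1 and part 2 of Theorem 3.1. In the unsatisfiable case that argument covers all pairs. Finally, each point outside $X^\perp$ is orthogonal to only $ck<k/Q$ points of $X$. ∎

### 4.2 The measurement matrix

Fix $t\ge2$. Replacing $t$ by $\lceil ts\rceil/s=t+o(1)$, we assume that $ts$ is an integer. Let $\lambda=1/\lceil\sqrt{ts}\rceil$, and let $I_\Omega$ consist of the identity columns indexed by $[\Omega]$. Define
$$A=\begin{pmatrix}I_\Omega&-F\\ \lambda\mathbf 1^{\mathsf T}&\lambda\mathbf 1^{\mathsf T}\end{pmatrix},\qquad y=\begin{pmatrix}0\\ \lambda s\end{pmatrix}.$$
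Both can be computed without knowing $X$. By Lemma 2.3,
$$A^{\mathsf T}A=I-M+\lambda^2\mathbf 1\mathbf 1^{\mathsf T},\tag{4.1}$$
and $Ax=y$ in the satisfiable case. Equation (4.1) also shows that $\mu(A)\le2/s$.

**Lemma 4.2.** *If $\Phi$ is satisfiable, then every $ts$-sparse unit vector $v$ satisfies*
$$1-\beta-o(1)\le\|Av\|^2\le2+o(1).$$

*Proof.* By (4.1) and Corollary 4.1, it suffices to prove that
$$f=1-v^{\mathsf T}M_0v+\frac{(\mathbf 1^{\mathsf T}v)^2}{ts}$$
lies in $[1-\beta,2]$. Let $R$ be the support of $v$, and put $\alpha_i=|R\cap P_i|/k$.

*Upper bound.* The matrix $W=I+M_0$ is positive semidefinite. Define $z$, supported on $R$, to equal
$$\frac{1-\alpha_2}{1-\alpha_1\alpha_2}\ \text{ on }R\cap P_1,\qquad\frac{1-\alpha_1}{1-\alpha_1\alpha_2}\ \text{ on }R\cap P_2,\qquad1\ \text{ elsewhere on }R.$$
If $\alpha_1=\alpha_2=1$, use $1/2$ for both fractions. Then $Wz$ equals $1$ on $R$, and all entries of $z$ are at most $1$. By Cauchy–Schwarz,
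$$(\mathbf 1^{\mathsf T}v)^2=(z^{\mathsf T}Wv)^2\le(\mathbf 1^{\mathsf T}z)(v^{\mathsf T}Wv)\le ts\,(1+v^{\mathsf T}M_0v).$$
Hence $f\le2$.

*Lower bound.* Since $M_0\preceq xx^{\mathsf T}/s$, we have $f\ge1+v^{\mathsf T}(jj^{\mathsf T}-pp^{\mathsf T})v$, where $j=\mathbf 1_R/\sqrt{ts}$ and $p=x_R/\sqrt s$. Append a coordinate on which $p$ and $v$ vanish, so that $\|j\|=1$.

With $\alpha=(\alpha_1+\alpha_2)/2$, we have $\|p\|^2=\alpha$ and $\langle j,p\rangle=\alpha/\sqrt t$. The nonzero eigenvalues of $jj^{\mathsf T}-pp^{\mathsf T}$ are therefore roots of
$$\chi(\zeta)=\zeta^2-(1-\alpha)\zeta-(\alpha-\alpha^2/t).$$
The larger root is nonnegative. Since $\beta\ge1/2$,
$$\chi(-\beta)=(1+\beta)(1-\alpha)\big(\beta-\alpha(1-\beta)\big)\ge0 .$$
So the smaller root is at least $-\beta$. ∎

The next lemma shows that non-convex minimization solves these instances.

**Lemma 4.3.** *Fix $\gamma\ge1$ and $q\in(0,1)$, and suppose that $\Phi$ is satisfiable. For all $v\in\ker A$ and $|S|\le\gamma s$,*
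$$\|v_S\|_1\le(1+o(1))\|v_{\overline S}\|_1,\qquad\|v_S\|_q^q\le o(1)\,\|v_{\overline S}\|_q^q .$$

*Proof.* Normalize $\|v\|_1=1$. We have $Mv=v$ and $\mathbf 1^{\mathsf T}v=0$. In particular, $\|v\|_\infty\le2/s$. For the first claim we may enlarge $S$ to contain $P_1\cup P_2$.

Let $\sigma$ be the sign vector of $(v-M_0v)_S$, and let $f=(M-M_0)\sigma$. Then $\|f\|=O(\sqrt s)$. For fixed $\eta>0$, the set $T=\{i:|f(i)|>\eta\}$ has size $O(s)$. Corollary 4.1 gives $\|f_T\|=o(\sqrt s)$, while $\|v_T\|=O(1/\sqrt s)$. Hence
$$\|(v-M_0v)_S\|_1=\langle f,v\rangle\le\eta+o(1).$$
As $\eta$ is arbitrary, the left side is $o(1)$.

On each of $P_1$ and $P_2$, the vector $M_0v$ equals the mean of $v$ on the other set. So the two means differ by $o(1/k)$, and $v_S$ is within $o(1)$, in $\ell_1$, of a multiple of $x$. Therefore
$$\|v_S\|_1=|\mathbf 1^{\mathsf T}v_S|+o(1)=|\mathbf 1^{\mathsf T}v_{\overline S}|+o(1)\le\|v_{\overline S}\|_1+o(1),$$
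which proves the first claim.

For the second, fix $\Gamma$ and apply the first claim to the union of $S$ with the $\Gamma s$ largest entries. The remaining entries have total mass at least $1/3$, and each has magnitude at most $1/(\Gamma s)$. Thus $\|v_{\overline S}\|_q^q\ge(\Gamma s)^{1-q}/3$, whereas $\|v_S\|_q^q\le(\gamma s)^{1-q}$. Since $\Gamma$ is arbitrary, the claim follows. ∎

**Theorem 4.1 (Formal version of Theorem 1.2, part 1).** *Fix $t\ge2$, $\epsilon>0$, $\gamma\ge1$ and $q\in(0,1)$. Consider rational inputs $(A,s,y)$ such that:*

1. *$y=Ax$ for some $x\in\{0,1\}^n$ with $s$ ones;*
2. *$\kappa_{ts}(A)\le\kappa^*(t)+\epsilon$ and $\mu(A)\le2/s$;*
3. *$\|v_S\|_1\le(1+\epsilon)\|v_{\overline S}\|_1$ and $\|v_S\|_q^q\le\epsilon\|v_{\overline S}\|_q^q$ for all $v\in\ker A$ and $|S|\le\gamma s$.*

*Under the randomized ETH, no polynomial-time algorithm finds, with probability at least $2/3$ on every such input, a $ts$-sparse vector $z$ with $\|Az-y\|\le\|y\|/2$. In particular, none recovers $x$.*

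*Proof.* Choose $Q$ large in terms of $t,\epsilon,\gamma,q$. If $\Phi$ is satisfiable, the instance above satisfies conditions 1–3 by Lemmas 4.2 and 4.3.

If $\Phi$ is unsatisfiable, then $M_0=0$. A $ts$-sparse vector $z$ with sum $\tau$ has $\|z\|^2\ge\lambda^2\tau^2$. By Corollary 4.1,
$$\|Az-y\|^2=z^{\mathsf T}(I-M)z+\lambda^2(\tau-s)^2\ge(1-o(1))\lambda^2\big(\tau^2+(\tau-s)^2\big)\ge\big(\tfrac12-o(1)\big)\|y\|^2 .$$
So no valid output exists.

Given an algorithm as in the statement, run it with its polynomial time limit and check its output. This decides $\Phi$ with bounded error in time $Q^{O(\nu/g)}\operatorname{poly}(\nu)$. Neither $Q$ nor the constant in the exponent depends on $g$. Since $g$ is arbitrary, Theorem 1.3 applies. ∎

If the coherence bound and condition 3 are dropped, exact recovery remains hard with $m=O(s\log n)$ rows. Indeed, multiplying $A$ by a random sign matrix with this many rows changes $\kappa_{ts}$ by a factor arbitrarily close to $1$, with high probability [3].

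## 5 Signal Recovery below the Threshold

Fix $t\ge2$, $\kappa$ and $C$, and suppose that $\kappa_{ts}(A)\le\kappa$ and $\mu(A)\le C/s$. Since $\kappa^*$ is increasing, we may again assume that $ts$ is an integer.

Scale $A$ so that its longest column has norm $1$. Its restricted constants then satisfy $1/\kappa\le a\le b\le\kappa$. For an integer $K$, splitting a $Ks$-sparse vector into pieces gives $\|Av\|\le\sqrt{K\kappa}\,\|v\|$. We ignore numerical precision in convex programs, since each step below tolerates a small constant relative error.

### 5.1 Spread vectors cannot imitate sparse vectors

**Lemma 5.1.** *Suppose that $\kappa<\kappa^*(t)$. Let $h$ be $s$-sparse with $\|h\|\le1$, and let $0\le\eta\le1$. If some vector $z$ satisfies*
$$\|z\|_1\le\sqrt s\,\|h\|,\qquad\|z\|\le\eta,\qquad\|Az-Ah\|\le\eta,$$
*then $\|h\|^2=O(\eta)$, where the constant depends only on $t$ and $\kappa$.*

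*Proof.* Let $\xi$ equal $\|z\|_1\operatorname{sign}(z(i))\,e_i$ with probability $|z(i)|/\|z\|_1$, where $e_i$ is the $i$th unit vector. If $z=0$, take $\xi=0$. Put
$$v=\frac{\mathbf E\|\xi-z\|^2}s\le\|h\|^2,\qquad v_A=\frac{\mathbf E\|A(\xi-z)\|^2}s .$$
Let $\theta=\beta/(1+\beta)$ and $\omega=1/\kappa_{\rm BP}(t)$. Then $\theta^2/(t-1)=(1-\theta)^2/t=\omega$.

Let $u$ and $u'$ be averages of $(t-1)s$ and $ts$ independent copies of $\xi$. Both $h-\theta u$ and $(1-\theta)u'$ are $ts$-sparse. Apply the lower restricted bound to the first and the upper bound to the second. Lemma 2.2 gives
$$\|Ah-\theta Az\|^2+\omega v_A\ge a\big(\|h-\theta z\|^2+\omega v\big),$$
$$(1-\theta)^2\|Az\|^2+\omega v_A\le b\big((1-\theta)^2\|z\|^2+\omega v\big).$$
The two left sides differ by $O(\eta)$. Hence
$$\|h\|^2\le(\kappa-1)\,\omega\,\|h\|^2+O(\eta).$$
Finally, $\kappa<\kappa^*(t)$ means that $(\kappa-1)\omega<1$. ∎

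### 5.2 Listing and removing decoys

In the next two lemmas we know an $s$-sparse estimate $\hat x$ of an $s$-sparse vector $x$. We also know $r=Ah+e$, where $h=x-\hat x$ satisfies $\|h\|\le1$.

**Lemma 5.2.** *For every integer $K$ and $\epsilon>0$, there is $\delta\in(0,\epsilon/2]$ with the following property. If $\|e\|\le\delta$, then for any set $T$ of size at most $Ks$ we can compute in polynomial time a list of vectors supported on $T$. Some vector $f$ in the list satisfies*
$$\|f-h_T\|\le\epsilon/2,\qquad\|A(f-h_T)\|\le\epsilon/2 .$$

*Proof.* Write $A^{\mathsf T}A=\Lambda+E$, where $\Lambda$ is the diagonal part. For any vector $u$, define $f^u=\Lambda^{-1}(A^{\mathsf T}r-Eu)$. Then
$$f^u-h=\Lambda^{-1}\big(A^{\mathsf T}e+E(h-u)\big).\tag{5.1}$$

Since $\|h\|_1\le\sqrt{2s}$, the vector $h$ is the mean of a random vector with values in $\{0,\pm\sqrt{2s}\,e_1,\dots,\pm\sqrt{2s}\,e_n\}$. Enumerate all averages $u$ of $p$ such values, and list the vectors $(f^u)_T$.

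The entries of $E$ have magnitude at most $C/s$. By Lemma 2.2, some $u$ satisfies
$$\|(f^u-h)_T\|\le\kappa\Big(\sqrt{K\kappa}\,\delta+C\sqrt{2K/p}\Big).$$
Take $p$ to be a large constant and $\delta$ a small one. The list has at most $(2n+1)^p$ members. ∎

**Lemma 5.3.** *Suppose that $\kappa<\kappa^*(t)$. For every small $\epsilon>0$ there is $\delta>0$ such that, if $\|e\|\le\delta$, we can compute in polynomial time a list containing a vector within $O(\sqrt\epsilon)$ of $h$. The implied constant depends only on $t$ and $\kappa$.*

*Proof.* Assume that $L=\epsilon^{-2}$ is an integer, and use Lemma 5.2 with $K=1+L^3$. Start with $T_0=\operatorname{supp}\hat x$. For $j=0,\dots,L^2-1$, do the following.

1. Branch over all vectors $f_j$ in the list for $T_j$, and add each to the output.
2. Find $z_j$ of minimum $\ell_1$ norm subject to
$$(z_j)_{T_j}=0,\qquad\|z_j\|\le1,\qquad\|A(f_j+z_j)-r\|\le\epsilon .$$
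Abandon the branch if the program is infeasible or $\|z_j\|_1>\sqrt s$.
3. Set $T_{j+1}=T_j\cup\{i:|z_j(i)|>\epsilon^2/\sqrt s\}$.

Each round adds at most $Ls$ indices, so $|T_j|\le Ks$. The branching depth is constant, so the running time is polynomial.

Follow a branch on which every $f_j$ satisfies Lemma 5.2, and put $h_j=h_{\overline{T_j}}$. This is a restriction of $x$, so it is $s$-sparse. It is feasible in step 2. Hence
$$\|z_j\|_1\le\sqrt s\,\|h_j\|,\qquad\|Az_j-Ah_j\|\le2\epsilon .$$

The vectors $h_i-h_{i+L}$, for $i=0,L,\dots,L^2-L$, are restrictions of $h$ to disjoint sets. So one of them has norm at most $\epsilon$. For this $i$, let $z$ be the average of $z_i,\dots,z_{i+L-1}$. Then
$$\|z\|_1\le\sqrt s\,\|h_i\|,\qquad\|Az-Ah_i\|=O(\epsilon).$$

The parts of the $z_j$ selected in step 3 have disjoint supports, so their average has norm at most $L^{-1/2}=\epsilon$. The rest of each $z_j$ has squared norm at most $(\epsilon^2/\sqrt s)\sqrt s=\epsilon^2$. Thus $\|z\|\le2\epsilon$.

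Lemma 5.1 gives $\|h_i\|=O(\sqrt\epsilon)$. Therefore $\|h-f_i\|=O(\sqrt\epsilon)$. ∎

We can now complete the main theorem.

**Theorem 5.1 (Formal version of Theorem 1.2, parts 2 and 3).** *Fix $t\ge2$, $C$ and $\kappa$. Let $A$ have longest column of norm $1$, with $\kappa_{ts}(A)\le\kappa$ and $\mu(A)\le C/s$. Given $A$, $s$, an integer $B\ge1$, and $y=Ax+e$ with $x$ being $s$-sparse, we can find an $s$-sparse vector $\hat x$ such that*
$$\|\hat x-x\|=O\big(\|e\|+2^{-B}\|y\|\big).$$
*The running time is $\operatorname{poly}(m,n,B)$ if $\kappa<\kappa^*(t)$, and $n^{O(\log n)}\operatorname{poly}(m,B)$ for every $\kappa$. Constants and exponents depend on $t$, $C$ and $\kappa$.*

*Proof.* Suppose first that $\kappa<\kappa^*(t)$. Start with $\hat x=0$. In each round let $r=y-A\hat x$, and stop if $r=0$. Apply Lemma 5.3 to $r/(2\sqrt\kappa\|r\|)$, with $\delta\le1/4$, and scale its output back. Among $\hat x$ and the candidates $\operatorname{top}_s(\hat x+f)$, keep one with the smallest residual.

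If $\|e\|\le\delta\|r\|$, then $\|x-\hat x\|\le\sqrt\kappa(\|r\|+\|e\|)\le2\sqrt\kappa\|r\|$, so the lemma applies. Taking $\operatorname{top}_s$ at most doubles the distance to $x$. Some candidate therefore has residual at most
$$\big(\delta+O(\sqrt\epsilon)\big)\|r\|\le\|r\|/2$$
for a small constant $\epsilon$.

The residual never increases. After $B$ rounds it is at most $\max\{\|e\|/\delta,\,2^{-B}\|y\|\}$. The lower restricted bound now gives the claim.

For arbitrary $\kappa$, use instead the unrestricted vectors $f^u$ from (5.1), with $p=O(C^2\epsilon^{-2}\log n)$. By Hoeffding's inequality, some $u$ has $\|E(h-u)\|_\infty\le\epsilon/\sqrt s$. Then $\|(f^u-h)_S\|=O(\epsilon+\delta)$ for every $|S|\le2s$. Taking $S$ to be the union of the supports of $x$ and $\operatorname{top}_s(\hat x+f^u)$ shows that these two vectors are within $O(\epsilon+\delta)$. The same iteration applies. ∎

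Finally, we obtain the $\ell_q$ guarantee studied in [23] throughout the tractable range.

**Corollary 5.1.** *Fix $q\in(0,1]$, and let $A$ be as in Theorem 5.1 with $\kappa<\kappa^*(t)$. For any $x\in\mathbb R^n$ and $\epsilon>0$, we can compute from $Ax$ a vector $z$ with $\|z-x\|_q=O(\sigma_s(x)_q)+\epsilon$. The running time is polynomial in $m$, $n$ and $\log(2+\|Ax\|/\epsilon)$.*

*Proof.* Let $s'=s+\lfloor\eta s\rfloor$ for a small constant $\eta>0$. By the coherence bound, passing from order $ts$ to order $ts'$ changes the restricted eigenvalues by $O(\sqrt\eta)$. So the polynomial-time part of Theorem 5.1 applies at sparsity $s'$.

The tail $v=x-\operatorname{top}_{s'}(x)$ satisfies $\|v\|_q\le\sigma_s(x)_q$ and $\|v\|_\infty=O(s^{-1/q}\sigma_s(x)_q)$. Hence
$$\|Av\|^2\le\|v\|^2+\frac Cs\|v\|_1^2=O\big(s^{1-2/q}\sigma_s(x)_q^2\big).$$
Treat $Av$ as noise. The claim follows because every $O(s)$-sparse vector $u$ satisfies $\|u\|_q=O(s^{1/q-1/2})\|u\|$. ∎

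## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[2] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3), 2008.

[4] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

[5] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[6] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

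[7] R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In *COLT*, 2024.

[8] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1), 2014.

[9] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74(3), 2008.

[10] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12), 2005.

[11] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory*, 55(5), 2009.

[12] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49(3), 1989.

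[13] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[14] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Applied and Computational Harmonic Analysis*, 26(3), 2009.

[15] D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129(2), 2011.

[16] W. T. Gowers. A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geometric and Functional Analysis*, 8(3), 1998.

[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[18] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

[19] A. Kipnis, J. Patarin, and L. Goubin. Unbalanced oil and vinegar signature schemes. In *EUROCRYPT*, 1999.

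[20] S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

[21] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[22] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2), 1995.

[23] T. Soma and Y. Yoshida. Non-convex compressed sensing with the sum-of-squares method. In *SODA*, 2016.

[24] Q. Sun. Recovery of sparsest signals via $\ell^q$-minimization. arXiv:1005.0267, 2010.

[25] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[26] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
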